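# A Sharp Three-Halves Law for Good Policy Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Good Policy Identification (GPI) asks for a policy whose value in an unknown episodic MDP reaches a threshold $\mu_0$, with error probability at most $\delta$. Li and Cheung solve it by finding a candidate and testing it on its own rollouts. On positive instances, their coefficient of $\log(1/\delta)$ is $O(H^2/\Delta^2)$, where $\Delta=V_0^*-\mu_0$. We determine how far this can be improved relative to $T$, the best coefficient that any algorithm achieves on the instance.

Suppose that the optimal value from some state falls short of $\mu_0$ by $b>0$, and let $\sigma^2\le H^2$ be the largest total variance of the optimal value function. The known coefficient can be of order $T^2$. We give a rollout-based algorithm whose coefficient, for $T\ge1$ and up to a factor arbitrarily close to one, is at most

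$$\sqrt{27/32}\;(\sigma/b)\,T^{3/2}+10\,(H/b)\,T^{4/3}.$$

Both the exponent and the leading constant are optimal. On a five-state MDP they are forced on every algorithm that verifies by rollouts, and on every algorithm that seldom executes a policy below the threshold. They are also the exact worst-case price of returning a deterministic policy instead of a randomized one. Without the condition $b>0$, rollout verification admits no bound in terms of $T$ and $H$.

## 1 Introduction

In GPI, an agent interacts with an episodic Markov Decision Process (MDP) until it can name a policy of value at least $\mu_0$ or declare that none exists. Li and Cheung (2026a) introduced the problem and the algorithm BEE-GPI. Their main finding is that, on positive instances, the coefficient of $\log(1/\delta)$ need not depend on the numbers of states and actions, because a candidate can be checked by running it. They leave tighter instance-dependent bounds to future work.

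In Gaussian bandits, checking the best arm by pulling it is asymptotically optimal. In an MDP, the uncertainty about a good policy may sit in a state that it rarely visits. A bad policy that reaches this state often can then be the better experiment. In the clinical setting that motivates GPI, this would mean giving a substandard treatment in order to certify another one. We ask how much is lost by declining such experiments.

**Main Contributions.** First, we prove a dimension-free inequality showing that some deterministic policy can be certified from its own returns at the $3/2$ power of the instance-optimal cost. This policy maximizes a risk-averse criterion, and insisting on a near-optimal policy can cost the power $2$. Second, we give an algorithm that attains this bound with a polynomial additive term. Its coefficient is never worse than $O(H^2/\Delta^2)$, and its expected number of substandard episodes is bounded independently of $\delta$. Third, we prove three lower bounds that match the leading term, constant included. Thus rollout verification, avoiding substandard episodes, and deterministic output cost no more together, in the worst case, than any one of them costs alone.

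**Notation.** We write $[m]=\{1,\dots,m\}$, $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}$ for its Bernoulli version. Logarithms are natural.

**Problem Formulation.** We use the model of Li and Cheung (2026a). An instance $\nu$ has $S$ states, $A$ actions, horizon $H$, known rewards $r_h(s,a)\in[0,1]$, and a known threshold $\mu_0\in(0,H)$. The kernels $p_h(\cdot|s,a)$ are unknown. So is the initial distribution $p_0$, which we treat as the transition of a reward-free round $0$.

Policies are deterministic and Markov unless stated otherwise. We write $R$ for the return of an episode, $V_0^\pi=\mathbb E^\pi R$, $V_h^*$ for the optimal value function, and $\Delta=V_0^*-\mu_0$. The instance is *positive* if $\Delta>0$ and *negative* if $\Delta<0$. A policy is *qualified* if $V_0^\pi\ge\mu_0$. Our bounds involve two quantities that the agent does not know:

$$b=\mu_0-\min_s V_1^*(s),\qquad \sigma^2=\max_\pi\ \mathbb E^\pi\sum_{h=0}^{H}\operatorname{Var}_{p_h(\cdot|s_h,a_h)}(V^*_{h+1}).$$

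We always have $\sigma\le H$ (Lemma 8). We call $b$ the *shortfall*. Its minimum runs over all states, reachable or not, so $b=\mu_0$ in any MDP with an absorbing zero-reward state.

**Dynamics.** In episode $t$ the agent chooses a policy $\pi^t$, possibly at random, and observes its trajectory. It stops after $\tau$ episodes and returns a policy or None. Let $N$ be the number of episodes in which $\pi^t$ is unqualified.

**Definition 1 ($\delta$-PAC).** An algorithm is $\delta$-PAC if, for each input $\delta$, it stops with a correct answer with probability at least $1-\delta$. A correct answer is a qualified policy on a positive instance and None on a negative one.

**Definition 2 (Optimal coefficients).** The *coefficient* of an algorithm on $\nu$ is $\liminf_{\delta\to0}\mathbb E_\nu\tau/\log(1/\delta)$. Its infimum over $\delta$-PAC algorithms is $T^*(\nu)$. When the output may be a randomized Markov policy, the infimum is $T^\circ(\nu)\le T^*(\nu)$.

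**Definition 3 (Cautious and rollout-sound algorithms).** An algorithm is *cautious* if $\mathbb E_\nu N=o(\log(1/\delta))$ on every positive instance. It is *rollout-sound* if it returns an unqualified policy with probability at most $\delta$ even when transitions may depend on the whole past of the current episode.

Any algorithm that accepts a policy through a valid test on its fresh returns is rollout-sound, whatever its exploration rule. This includes BEE-GPI.

**Objective.** We seek the best coefficient that such algorithms can guarantee, as a function of the optimal one.

## 2 Literature Review

The closest work is Li and Cheung (2026a). On positive instances they prove the coefficient $O(H^2/\Delta^2)$ and a worst-case lower bound of $\Omega(H/\Delta^2)$. We borrow their alternation of exploration and verification. The bandit case is treated by Degenne and Koolen (2019) and Li and Cheung (2026b), and our proof of Theorem 4(c) follows the former's approach to multiple correct answers. Instance-dependent results for identifying a near-optimal or optimal policy include Al-Marjani et al. (2023) and Kone and Jamieson (2026).

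Several papers study certification. Ariu et al. (2026) test a given policy against a threshold, using a generative model and a fixed allocation. Wang (2026) certifies a policy improvement from logs, and Kueffner et al. (2026) give anytime-valid value bounds when the transition support is known.

The three effects that we quantify are known qualitatively. Off-policy data can improve evaluation (Hanna et al., 2017), the Markov assumption lowers efficiency bounds (Kallus and Uehara, 2020), and randomized policies can have better robust guarantees (Petrik et al., 2016). In contrast with our instance-wise result, Huang et al. (2023) find that safety constraints are nearly free in the minimax sense for reward-free exploration. We know of no earlier dimension-free comparison between rollout verification and the instance optimum in GPI.

Our tools include risk-sensitive dynamic programming (Howard and Matheson, 1972), testing a mean by betting (Waudby-Smith and Ramdas, 2024), and change of measure (Kaufmann et al., 2016; Garivier et al., 2019). Brown and Sim (2009) connect meeting a target with risk aversion. The parameter $\sigma^2$ appears in variance-dependent regret bounds (Zhang et al., 2024).

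## 3 Algorithm and Sample Complexity Upper Bounds

### 3.1 Algorithm RAV-GPI

For $\theta\in(0,1]$, define the *score* of a return and its mean by

$$y_\theta(R)=\frac{1-e^{-\theta}}{\theta}\Big(1-e^{-\theta(R/\mu_0-1)}\Big),\qquad g(\pi,\theta)=\mathbb E^\pi y_\theta(R).$$

Let $G=\sup_{\pi,\theta}g(\pi,\theta)$. Scores lie in $[-2,1]$, and an unqualified policy satisfies $\mathbb E^\pi e^{y_\theta(R)}\le1$ (Lemma 12). A large total score is therefore evidence that a policy is qualified, and $G$ is the best rate at which this evidence accumulates.

Maximizing $g(\cdot,\theta)$ is an ordinary learning problem. Let $\nu_\theta$ be the MDP that pays $1-e^{-\theta r_h(s,a)/\mu_0}$ at $(h,s,a)$. With that same probability it moves to a new absorbing zero-reward state, and otherwise it follows $p_h$. By telescoping, the value of $\pi$ in $\nu_\theta$ is $1-\mathbb E^\pi e^{-\theta R/\mu_0}$. One episode of $\nu$ simulates one episode of $\nu_\theta$.

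We use the following published result as a black box.

**Fact (Ménard et al., 2021).** There is a learner that uses at most $\mathrm{poly}(S,A,H,1/\xi,\log(1/\beta))$ episodes and returns a deterministic policy that is $\xi$-optimal with probability at least $1-\beta$. One may take BPI-UCBVI, truncated at its high-probability sample bound.

**Algorithm 1: Risk-Averse Verification for GPI (RAV-GPI).** The inputs are $\delta$ and a slack $\gamma\in(0,1]$. For phases $k=1,2,\dots$, perform these steps.

**Step 0: Initialization.** Set $\xi_k=2^{-k}$, $\beta_k=e^{-2^k}$, $L_k=\log(2^{k+1}/\delta)$ and $K_k=2\cdot4^k$.

**Step 1: Exploration.** For each $\theta\in\{\xi_k,2\xi_k,\dots,1\}$, learn a $\xi_k$-optimal policy of $\nu_\theta$ and estimate its mean score to within $\xi_k$ by a fresh sample average. Let $(\hat\pi_k,\hat\theta_k)$ have the largest estimate, $\hat g_k$. Also learn a $\xi_k$-optimal policy of $\nu$, and let $\hat v_k$ estimate its value to within $\xi_k$. Give each task failure probability $2^{-k-2}\beta_k$.

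**Step 2: Decision.** If $\hat v_k+2\xi_k<\mu_0$ and $\beta_k\le\delta/4$, return None. Otherwise set $\rho_k=\hat g_k-2\xi_k$. If $\rho_k<16\xi_k/\gamma$, go to the next phase.

**Step 3: Verification.** Execute $\hat\pi_k$ repeatedly, and let $W_n$ be the sum of the first $n$ scores $y_{\hat\theta_k}(R)$. Return $\hat\pi_k$ as soon as $W_n\ge L_k$. If $W_n<n\rho_k-K_k$ happens first, abandon the test and go to the next phase.

### 3.2 Performance Guarantee of RAV-GPI

**Theorem 1.** RAV-GPI is $\delta$-PAC and rollout-sound.

**Theorem 2.** On every positive instance, RAV-GPI satisfies

$$\mathbb E\tau\le\frac{1+\gamma}{G}\log\frac1\delta+Q,\qquad \mathbb EN\le Q,$$

where $Q=\mathrm{poly}(S,A,H,1/\Delta,1/\gamma)$ does not depend on $\delta$. In particular, it is cautious.

**Theorem 3 (Three-halves law).** Every positive instance satisfies $1/G\le5HV_0^*/\Delta^2$. If also $b>0$, then with $T=\max\{1,T^\circ(\nu)\}$,

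$$\frac1G\ \le\ \sqrt{\frac{27}{32}}\ \frac{\sigma}{b}\,T^{3/2}+10\,\frac Hb\,T^{4/3}.$$

The bound remains true with $T^*$ in place of $T^\circ$. For comparison, Lemma 7 gives $\Delta\ge b/T$, so the coefficient of Li and Cheung is $O((H/b)^2T^2)$. Their bound has order exactly $T^2$ on the instances of Section 4.1.

**Sketch Proof of Theorem 3.** Let $U_0=\max_\pi-\lambda^{-1}\log\mathbb E^\pi e^{-\lambda R}$ be the best certainty equivalent at risk aversion $\lambda$. We perturb $\nu$ twice.

First, we tilt every transition towards states of low certainty equivalent. This brings the optimal value down to at most $U_0$. The tilt reveals at most about $\lambda^2\sigma^2/8$ nats per episode, whichever policy is executed.

Second, we move about $\eta$ of the initial mass to the worst state. This lowers the value by about $b\eta$ and reveals at most $\eta$ nats.

A negative instance must be distinguishable from $\nu$ at rate at least $1/T$. Hence, up to lower-order terms,

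$$U_0-\mu_0\ge b\Big(\frac1T-\frac{\lambda^2\sigma^2}{8}\Big).$$

Rollouts of the maximizing policy gather score at rate about $\lambda(U_0-\mu_0)$. Optimizing this cubic in $\lambda$ gives the theorem. Full proofs are in Appendix B.

## 4 Sample Complexity Lower Bounds for $\delta$-PAC Algorithms

The proofs for this section are in Appendix C.

### 4.1 Instances with a Shortfall

**Definition 4 (Probe Instance, specified by $(q,\varepsilon,m)$).** Fix $q\in(0,1)$, $0<\varepsilon<q/4$ and an integer $m\ge1$. Let $H=3$. The actions are $0,\dots,m$, and the states are $s_{\rm com},s_{\rm rare},s_{\rm good},s_{\rm bad}$ and the *coins* $z_1,\dots,z_m$. Set

$$\mu_0=q+2(1-q)\varepsilon^2,\qquad c=q+\frac{4(1-q)\varepsilon^2}{1-\varepsilon}.$$

- The initial state is $s_{\rm rare}$ with probability $\varepsilon$, and $s_{\rm com}$ otherwise.
- In round 1 at $s_{\rm com}$, action $0$ pays $c$ and leads to $s_{\rm bad}$. Every other action is a *probe*, which pays nothing and leads to a uniformly random coin.
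- In round 1 at $s_{\rm rare}$, action $i$ leads to $z_{\max\{i,1\}}$.
- In round 2, a coin leads to $s_{\rm good}$ with probability $q$ and otherwise to $s_{\rm bad}$.
- In round 3, $s_{\rm good}$ pays $1$.

All other rewards are zero, and all other transitions lead to $s_{\rm bad}$.

A policy is qualified exactly when it takes action $0$ at $s_{\rm com}$. It then sees a coin in a fraction $\varepsilon$ of its episodes. A probing policy sees a coin in every episode, but its value is $q<\mu_0$. Define

$$\kappa=\sqrt{\frac{1-q}{q}},\qquad T_\varepsilon=\frac{2}{3\kappa^2\varepsilon^2},\qquad \Phi_\varepsilon=\sqrt{\frac{27}{32}}\,\kappa\,T_\varepsilon^{3/2}=\frac1{2\kappa^2\varepsilon^3}.$$

**Theorem 4.** Fix $q$ and let $\varepsilon\to0$. The Probe Instance has $\sigma/b\to\kappa$ and $T^\circ=(1+o(1))T_\varepsilon$. If $m=1$, then also $T^*=(1+o(1))T_\varepsilon$. Moreover:

**(a)** For $\delta\le1/3$, every $\delta$-PAC algorithm satisfies

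$$\frac{\mathbb E\tau}{\Phi_\varepsilon}+\frac{4\,\mathbb EN}{3T_\varepsilon}\ge(1-o(1))\log\frac1{2.4\delta}.$$

**(b)** For $\delta\le1/3$, every rollout-sound $\delta$-PAC algorithm satisfies

$$\mathbb E\tau\ge(1-o(1))\,\Phi_\varepsilon\log\frac1{2.4\delta}.$$

**(c)** If $m\ge\varepsilon^{-2}$, then $T^*=(1+o(1))\Phi_\varepsilon$.

The $o(1)$ terms are uniform in $m$, $\delta$ and the algorithm.

Since $\kappa$ ranges over $(0,\infty)$, the leading term of Theorem 3 is sharp for every ratio $\sigma/b$. By (a), beating it by any constant factor requires $\Omega(T_\varepsilon\log(1/\delta))$ unqualified episodes. By (c), it cannot be improved as a function of $T^\circ$ by any algorithm in the model of Li and Cheung.

The exploration stage of BEE-GPI seeks a policy whose margin over $\mu_0$ is a fixed fraction of $\Delta$. The next result shows that this target must be given up to go below the exponent $2$.

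**Proposition 5.** For $\omega\in(0,1]$ and $\Delta\in(0,1/4]$, there is an instance with $H=2$, $b=1/2$, gap $\Delta$ and $T^*\le2/(\omega\Delta)$ on which the following holds. Any $\delta$-PAC algorithm that returns a policy of value at least $\mu_0+\omega\Delta$ with probability at least $1/2$ has coefficient at least $1/(18\Delta^2)$.

### 4.2 Instances without a Shortfall

**Theorem 6.** For each $\Delta\in(0,1/4]$, there is an instance with $S=4$, $A=H=3$, gap $\Delta$, $b<0$ and $T^*\le7$, on which every cautious or rollout-sound $\delta$-PAC algorithm has coefficient at least $1/(9\Delta^2)$.

So the condition $b>0$ cannot be dropped. On these instances BEE-GPI has the optimal order among rollout-sound algorithms, although the unrestricted optimum is bounded.

## 5 Conclusion

On positive instances with a shortfall, the guarantee of Li and Cheung can be improved from the square of the optimal coefficient to its $3/2$ power. Any further improvement in the worst case, even in the leading constant, requires both trusting the Markov property and executing unqualified policies in order $\log(1/\delta)$ episodes. Our results concern the coefficient of $\log(1/\delta)$ on positive instances. We have not optimized the additive term $Q$, which is larger than that of BEE-GPI.

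## Appendix A. Notation

We write $P_\nu^\pi$ for the law of one trajectory, and $pf=\sum_sp(s)f(s)$. Inside $\mathbb E^\pi$, the symbol $p_h$ means $p_h(\cdot|s_h,a_h)$. For a sequence $f=(f_h)$ of functions on states, define the seminorm

$$\|f\|_\pi^2=\mathbb E_\nu^\pi\sum_{h=0}^H\operatorname{Var}_{p_h}(f_{h+1}).$$

Let $\psi(u)=(1-e^{-u})/u=\int_0^1e^{-uv}\,dv$. For $u\ge0$, this function is $\frac12$-Lipschitz and satisfies $e^{-u/2}\le\psi(u)\le1$.

Given $0<\lambda\le1/(2H)$, put

$$x=\lambda H,\qquad \zeta=\tfrac12\lambda e^{x},\qquad \bar\sigma=e^{2x}(\sigma+H\sqrt x).$$

Note that $\zeta H\le x\le1/2$. Let $C_p(f)=-\lambda^{-1}\log pe^{-\lambda f}$, and define

$$U_{H+1}=0,\qquad U_h(s)=\max_a\big[r_h(s,a)+C_{p_h(\cdot|s,a)}(U_{h+1})\big],\qquad U_0=C_{p_0}(U_1).$$

By backward induction, $U_h(s)$ is the maximum over policies of $-\lambda^{-1}\log\mathbb E^\pi[e^{-\lambda\sum_{j\ge h}r_j}\mid s_h=s]$. Jensen's inequality and Hoeffding's lemma therefore give

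$$0\le U_h\le V_h^*\le U_h+xH/8.\tag{1}$$

For $f$ with values in $[0,H]$, apply $e^u\le1+u+u^2e^{|u|}/2$ to $u=-\lambda(f-pf)$ and take logarithms. This gives

$$pf-\zeta\operatorname{Var}_p(f)\le C_p(f).\tag{2}$$

## Appendix B. Performance Guarantee of Algorithm 1

### B.1 Proof of Main Theorems

**Proof of Theorem 3.** Under an optimal policy, $\mathbb E(R-\mu_0)^2\le\mathbb ER^2\le HV_0^*$, because $V_0^*>\mu_0$. Take $\theta=\Delta\mu_0/(2HV_0^*)\le1/8$. Since $1-e^{-u}\ge u-u^2$ for $u\ge-1$,

$$G\ge\psi(\theta)\Big(\frac{\theta\Delta}{\mu_0}-\frac{\theta^2HV_0^*}{\mu_0^2}\Big)\ge\frac{e^{-1/16}\Delta^2}{4HV_0^*}\ge\frac{\Delta^2}{5HV_0^*}.$$

For the second claim, set

$$v=\sigma+8HT^{-1/6},\qquad\lambda=\frac1v\sqrt{\frac8{3T}}.$$

Then $xv\le1.64\,HT^{-1/2}$ and $x\le\frac14T^{-1/3}\le\frac14$. Hence $e^{2x}\le1+3x\le2$, and

$$\bar\sigma\le\sigma+3xv+2H\sqrt x\le\sigma+6HT^{-1/6}\le v.$$

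So $\lambda^2\bar\sigma^2/8\le1/(3T)$, and Lemma 7 gives $U_0-\mu_0\ge2b/(3T)$.

Let $\pi$ attain $U_0$, and put $\theta=\lambda\mu_0$ and $w=\lambda(U_0-\mu_0)$. Then $\theta+w\le x$, so

$$G\ge g(\pi,\theta)=\psi(\theta)\psi(w)\,w\ge e^{-x/2}\lambda\,\frac{2b}{3T}.$$

That is, $1/G\le\sqrt{27/32}\;e^{x/2}v\,T^{3/2}/b$. Finally, $e^{x/2}v\le v+xv\le\sigma+10HT^{-1/6}$. ∎

**Proof of Theorem 2.** Let $\mathcal E_k$ be the event that all tasks in Step 1 of phase $k$ succeed. Given the past, it has probability at least $1-\beta_k$.

On $\mathcal E_k$, the scores in Step 3 have mean at least $\rho_k+\xi_k$ and range at most $3$. By Hoeffding's lemma, $\exp(-\frac89\xi_k(W_n-n\rho_k))$ is a supermartingale. By Ville's inequality, the test is abandoned with probability at most $e^{-8\xi_kK_k/9}\le\beta_k$.

Call phase $k$ *bad* if $\mathcal E_k$ fails or a test is abandoned. Given the past, this has probability at most $2\beta_k$. A phase that is not bad and runs a test is the last phase.

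*The term in $\log(1/\delta)$.* A test lasts at most $(L_k+K_k)/\rho_k+1$ episodes, of which only $\log(1/\delta)/\rho_k$ depends on $\delta$. If a test is run in a phase that is not bad, Lemma 9 gives

$$G\le\rho_k+8\xi_k\le(1+\gamma/2)\rho_k.$$

In any phase that runs a test, $1/\rho_k\le\gamma2^k/16$. Since $G\le1$, the expected total coefficient is at most

$$\frac{1+\gamma/2}{G}+\sum_{k\ge1}2\beta_k\frac{\gamma2^k}{16}\le\frac{1+\gamma}{G}.$$

*The remaining episodes.* Apart from that term, phase $k$ uses at most $\mathrm{poly}(S,A,H)\,2^{Ck}$ episodes, for an absolute constant $C$. Let $k^*$ be the least $k$ with $24\xi_k/\gamma\le G$. By the first part of Theorem 3, $2^{k^*}\le240H^2/(\gamma\Delta^2)$.

For $k\ge k^*$, Lemma 9 gives $\rho_k\ge16\xi_k/\gamma$ on $\mathcal E_k$. So phase $k+1$ is reached with probability at most $2\beta_k$. Since $\sum_k\beta_k2^{C(k+1)}<\infty$, the expected total is polynomial in $S,A,H,1/\Delta,1/\gamma$.

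*Unqualified episodes.* The episodes of Step 1 have just been counted. Suppose Step 3 tests an unqualified policy for a (bounded) number $n$ of episodes. The increments of $W_j-j\rho_k$ are at least $-3$. They have mean at most $-\rho_k$, by Lemma 12 and Jensen's inequality. Wald's identity gives

$$-\rho_k\,\mathbb En\ge\mathbb E[W_n-n\rho_k]\ge-K_k-3.$$

Thus $\mathbb En\le(K_k+3)/\rho_k$, which is free of $\delta$ and sums over phases as before. ∎

**Proof of Theorem 1.** If $\hat\pi_k$ is unqualified, $e^{W_n}$ is a supermartingale by Lemma 12. So $\hat\pi_k$ is accepted with probability at most $e^{-L_k}$, and these probabilities sum to $\delta/2$. The argument uses only that the returns are i.i.d. and nonnegative, which proves rollout-soundness.

On $\mathcal E_k$ we have $V_0^*-2\xi_k\le\hat v_k\le V_0^*+\xi_k$. On a positive instance, returning None therefore requires $\mathcal E_k$ to fail for some $k$ with $\beta_k\le\delta/4$. This has probability at most $\delta/2$, and the algorithm stops almost surely by Theorem 2. On a negative instance, every sufficiently late phase returns None on $\mathcal E_k$, so the algorithm again stops almost surely. ∎

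### B.2 Auxiliary Lemmas

**Lemma 7.** Let $\nu$ be positive with $b>0$, and let $T=\max\{1,T^\circ\}$. If $\lambda^2\bar\sigma^2/8<1/T$, then

$$U_0-\mu_0\ge b\Big(\frac1T-\frac{\lambda^2\bar\sigma^2}8\Big).$$

In particular, letting $\lambda\to0$ gives $\Delta\ge b/T$.

*Proof.* Define $\nu'$ by replacing each transition law $p=p_h(\cdot|s,a)$, including $p_0$, with

$$p'(s')=p(s')\big[1-\zeta\,(U_{h+1}(s')-pU_{h+1})\big].$$

This is a probability vector, since $\zeta H\le1/2$. By (2),

$$p'U_{h+1}=pU_{h+1}-\zeta\operatorname{Var}_p(U_{h+1})\le C_p(U_{h+1}).$$

Backward induction now shows that the optimal value functions of $\nu'$ are at most $U_h$, for all $h\ge0$.

For $|u|<1$ we have $-\log(1-u)\le u+u^2/(2(1-|u|))$. Since $1/(1-x)\le e^{2x}$,

$$\mathrm{KL}(p\|p')\le\frac{\zeta^2}{2(1-x)}\operatorname{Var}_p(U_{h+1})\le\frac{\lambda^2e^{4x}}8\operatorname{Var}_p(U_{h+1}).\tag{3}$$

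Let $s^-$ minimize $V_1^*$, and fix $0\le\eta<1/T-\lambda^2\bar\sigma^2/8$. Obtain $\nu''$ from $\nu'$ by changing the initial law to

$$p_0''=e^{-\eta}p_0'+(1-e^{-\eta})\mathbf 1_{s^-}.$$

Then $\mathrm{KL}(p_0\|p_0'')\le\mathrm{KL}(p_0\|p_0')+\eta$. The chain rule, (3) and Lemma 8 give, for every $\pi$,

$$\mathrm{KL}(P^\pi_\nu\|P^\pi_{\nu''})\le\eta+\frac{\lambda^2e^{4x}}8\|U\|_\pi^2\le\eta+\frac{\lambda^2\bar\sigma^2}8<\frac1T.$$

If $\nu''$ were negative, Lemma 10, applied to the event that a policy is returned, would give $T^\circ>T$. So its optimal value is at least $\mu_0$. By (1), $U_1(s^-)\le\mu_0-b$, and hence

$$\mu_0\le e^{-\eta}U_0+(1-e^{-\eta})(\mu_0-b).$$

This gives $U_0-\mu_0\ge b(e^\eta-1)\ge b\eta$. Let $\eta$ increase to its upper limit. ∎

**Lemma 8.** We have $\sigma\le H$, and $\|U\|_\pi\le\sigma+H\sqrt x$ for every $\pi$.

*Proof.* Under any policy, $Z_h=\sum_{j<h}r_j+V_h^*(s_h)$ is a supermartingale in $[0,H]$. The function $\phi(z)=z(2H-z)$ increases from $0$ to $H^2$ on this interval, so

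$$\mathbb E[\phi(Z_{h+1})\mid\text{past}]\le\phi(Z_h)-\operatorname{Var}_{p_h}(V^*_{h+1}).$$

Summing over $h$ gives $\sigma^2\le H^2$.

Let $F_h=V_h^*-U_h$. By (1), it takes values in $[0,xH/8]$, and $F_{H+1}=0$. Shifting the index in the second moments gives

$$\|F\|_\pi^2\le\mathbb E^\pi\sum_{h=0}^H\big[F_h(s_h)^2-(p_hF_{h+1})^2\big]\le\frac{xH}4\,\mathbb E^\pi\sum_{h=0}^H\big(F_h(s_h)-p_hF_{h+1}\big)_+.$$

By (2) and the definition of $U_h$,

$$F_h(s_h)-p_hF_{h+1}\le\big[V_h^*(s_h)-r_h-p_hV_{h+1}^*\big]+\zeta\operatorname{Var}_{p_h}(U_{h+1}).$$

The brackets are nonnegative, and their expected sum is $V_0^*-V_0^\pi\le H$. Also $\|U\|_\pi^2\le2H^2+2\|F\|_\pi^2$ and $\zeta H\le1/2$. Therefore

$$\|F\|_\pi^2\le\frac{xH}4\big(H+\zeta\|U\|_\pi^2\big)\le\frac{xH^2}2+\frac x4\|F\|_\pi^2.$$

So $\|F\|_\pi^2\le xH^2$, and the triangle inequality completes the proof. ∎

**Lemma 9.** On a positive instance, $\mathcal E_k$ implies $\rho_k\ge G-8\xi_k$.

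*Proof.* Take $(\pi,\theta)$ with $g(\pi,\theta)\ge0$, and round $\theta$ up to a grid point $\theta'$. Let $M(u)=\mathbb E^\pi e^{-u(R/\mu_0-1)}$, so that $M(\theta)\le1$. Since $R\ge0$,

$$M(\theta')\le e^{\xi_k}M(\theta)\le M(\theta)+2\xi_k.$$

With the Lipschitz bound on $\psi$, this gives $g(\pi,\theta')\ge g(\pi,\theta)-3\xi_k$.

The mean score $g(\cdot,\theta')$ is an increasing affine function of the value in $\nu_{\theta'}$, with slope $(e^{\theta'}-1)/\theta'<2$. Learning therefore loses at most $2\xi_k$, and estimation at most $\xi_k$. Hence $\hat g_k\ge G-6\xi_k$. ∎

## Appendix C. Proof of Lower Bounds

### C.1 Proof of Theorem 4

Every policy taking action $0$ at $s_{\rm com}$ has value $(1-\varepsilon)c+\varepsilon q$, so $\Delta=2(1-q)\varepsilon^2$. We have $b=\mu_0$ and $\sigma^2=q(1-q)+\varepsilon(1-\varepsilon)(c-q)^2$. Hence $\sigma/b\to\kappa$.

To *lower* a coin means to change its bias, for all actions, to

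$$q'=q-2(1-q)\varepsilon(1+\varepsilon).$$

A policy is unqualified once the coin that it selects at $s_{\rm rare}$ is lowered, since $\varepsilon(q-q')>\Delta$. Put

$$\ell=\mathrm{kl}(q,q')=(1+o(1))\,2\kappa^2\varepsilon^2.$$

Then $\varepsilon\ell=(1+o(1))/\Phi_\varepsilon$ and $\ell=(1+o(1))\,4/(3T_\varepsilon)$.

**Part (a).** Lowering all coins gives a negative instance. An episode has divergence $\varepsilon\ell$ if its policy is qualified in $\nu$, and $\ell$ otherwise. Lemma 10 gives $\varepsilon\ell\,\mathbb E\tau+\ell\,\mathbb EN\ge\log(1/(2.4\delta))$.

**Part (b).** Lower the coins only in episodes that start at $s_{\rm rare}$. In this history-dependent environment, every policy is unqualified and every episode has divergence $\varepsilon\ell$. A rollout-sound algorithm returns a policy there with probability at most $\delta$. Apply Lemma 10.

**Lower bound in part (c).** Let $\nu_i$ lower coin $i$ only. It is a positive instance, since $m\ge2$. Let $E_i$ be the event that the output is a policy selecting coin $i$. Then $\Pr_{\nu_i}(E_i)\le\delta$.

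Let $\Lambda^i_t$ be the log-likelihood ratio of $\nu$ to $\nu_i$ after $t$ episodes. Its increments are bounded independently of $\delta$. Under $\nu$, their conditional means are at most $J=(\varepsilon+1/m)\ell$, because any policy visits coin $i$ with probability at most $\varepsilon+1/m$.

Fix $u\in(0,1/2)$ and put $n=\lfloor(1-2u)\log(1/\delta)/J\rfloor$. By Azuma's inequality,

$$\Pr_\nu\big(\Lambda^i_{\tau\wedge n}>(1-u)\log(1/\delta)\big)\to0\quad\text{as }\delta\to0.$$

By change of measure,

$$\Pr_\nu\big(\tau\le n,\ E_i,\ \Lambda^i_\tau\le(1-u)\log(1/\delta)\big)\le\delta^{-(1-u)}\Pr_{\nu_i}(E_i)\le\delta^u.$$

Sum over $i$, and add $\delta$ for the output None. This shows that $\Pr_\nu(\tau\le n)\to0$. As $u$ is arbitrary, $T^*\ge1/J\ge(1-o(1))\Phi_\varepsilon$.

**Upper bound on $T^\circ$.** Let $\bar\pi$ take a uniform action from $[m]$ at $s_{\rm rare}$ in round 1, and action $0$ everywhere else. It is deterministic when $m=1$. We certify it with the experiment that agrees with $\bar\pi$ except that it probes at $s_{\rm com}$. Under $\nu$, this experiment visits each coin with probability $1/m$.

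Let $\nu'$ have arbitrary kernels under which $\bar\pi$ is unqualified. Write

$$\alpha=p_0'(s_{\rm com}),\quad\alpha'=p_0'(s_{\rm rare}),\quad u_i=p_1'(z_i|s_{\rm rare},i),\quad q_i=p_2'(s_{\rm good}|z_i,0).$$

Let $P,P'$ be the laws of the experiment under $\nu,\nu'$. If any of these numbers is zero, then $\mathrm{KL}(P\|P')=\infty$. Otherwise the chain rule gives

$$\mathrm{KL}(P\|P')\ge I+\frac1m\sum_i\mathrm{kl}(q,q_i),$$

where

$$I=(1-\varepsilon)\log\frac{1-\varepsilon}\alpha+\varepsilon\log\frac\varepsilon{\alpha'}+\frac\varepsilon m\sum_i\log\frac1{u_i}.$$

Since rewards are nonnegative and $\bar\pi$ is unqualified in $\nu'$,

$$\mu_0>(1-\varepsilon)\,\frac{\alpha c}{1-\varepsilon}+\frac\varepsilon m\sum_i\frac{\alpha'u_iq_i}{\varepsilon}.$$

Concavity of the logarithm gives

$$\log\mu_0>(1-\varepsilon)\log c-I+\frac\varepsilon m\sum_i\log q_i.$$

Eliminating $I$, we obtain $\mathrm{KL}(P\|P')\ge D$, where

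$$D=(1-\varepsilon)\log\frac cq-\log\frac{\mu_0}q+\min_{0<z<1}\Big[\mathrm{kl}(q,z)+\varepsilon\log\frac zq\Big].$$

The minimum is attained at $z=(q-\varepsilon)/(1-\varepsilon)$. It equals

$$(q-\varepsilon)\log\frac q{q-\varepsilon}+(1-\varepsilon)\log(1-\varepsilon)=-\tfrac12\kappa^2\varepsilon^2+O(\varepsilon^3).$$

Thus $D=(4-2-\frac12)\kappa^2\varepsilon^2+O(\varepsilon^3)=(1+o(1))/T_\varepsilon$. Lemma 11 gives $T^\circ\le(1+o(1))T_\varepsilon$, and the same bound for $T^*$ when $m=1$.

**The remaining directions.** RAV-GPI is rollout-sound, so part (b) and Theorem 2 give $1/G\ge(1-o(1))\Phi_\varepsilon$. In Theorem 3, the $T^{4/3}$ term is $o(\Phi_\varepsilon)$ by the bound just proved. Hence $T^\circ\ge(1-o(1))T_\varepsilon$. The same two theorems give $T^*\le1/G\le(1+o(1))\Phi_\varepsilon$, which completes (c). ∎

### C.2 Proofs of Proposition 5 and Theorem 6

Both proofs use the following bound, valid for $\Delta\le1/4$:

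$$\mathrm{kl}(\tfrac12+\Delta,\tfrac12-\Delta)=2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le9\Delta^2.$$

**Proof of Proposition 5.** Let $\mu_0=1/2$, and start at a fixed state $s$. There, action 1 pays $(1+\omega\Delta)/2$ and leads to an absorbing zero-reward state. Action 2 pays nothing. With probability $\frac12+\Delta$ it leads to a state paying $1$ in round 2, and otherwise to the absorbing state.

Action 1 is unqualified only if $p_0'(s)<1/(1+\omega\Delta)$. Lemma 11 therefore gives $T^*\le1/\log(1+\omega\Delta)\le2/(\omega\Delta)$.

Only action 2 has margin at least $\omega\Delta$. Change its success probability to $\frac12-\Delta$, and apply Lemma 10 to the event that it is returned. For $\delta<1/2$, this gives $9\Delta^2\,\mathbb E\tau\ge\mathrm{kl}(\frac12,\delta)\ge\frac12\log\frac1{4\delta}$. ∎

**Proof of Theorem 6.** The states are $z,z',s_{\rm good},s_{\rm bad}$. The initial state is $s_{\rm bad}$, and $\mu_0=3/4$. In round 1, the three actions behave as follows at every state.

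| Action | Reward | Next state | Resulting value |
|---|---|---|---|
| work | $1/2$ | $z$ with probability $\Delta^2$, else $s_{\rm bad}$ | $3/4+\Delta^2/4$ |
| probe | $0$ | $z$ | $1/2$ |
| gamble | $0$ | $z'$ | $3/4+\Delta$ |

In round 2, $z$ pays $0$ and every other state pays $1/4$. The states $z$ and $z'$ then lead to $s_{\rm good}$ with probabilities $\frac12$ and $\frac12+\Delta$, respectively. All remaining mass goes to $s_{\rm bad}$. In round 3, $s_{\rm good}$ pays $1$ and the other states pay $0$. Thus $b=-\Delta$.

The policy that always works is qualified under any kernels with $p_2'(s_{\rm good}|z,\text{work})\ge1/4$. Indeed, it earns $1/2$ in round 1, and at least $1/4$ in expectation from every state of round 2. Apply Lemma 11 to the experiment that probes and then works. It gives $T^*\le1/\mathrm{kl}(\frac12,\frac14)<7$.

Now change the biases of $z$ and $z'$ to $\frac15$ and $\frac12-\Delta$. The resulting instance is negative. Since $\mathrm{kl}(\frac12,\frac15)<\frac14$, Lemma 10 gives

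$$9\Delta^2\,\mathbb E\tau+\tfrac14\,\mathbb EN\ge\log\frac1{2.4\delta}.$$

This proves the claim for cautious algorithms.

For rollout-sound algorithms, make the change at $z$ only in episodes whose first action is work. Every policy is still unqualified, and probing now has zero divergence. The same inequality follows without the term in $N$. ∎

## Appendix D. Technical Lemmas

The first lemma is standard (Kaufmann et al., 2016; Garivier et al., 2019).

**Lemma 10 (Change of measure).** Let $\nu'$ be any environment with the same known data as $\nu$, possibly history-dependent within episodes. Let $E\subseteq\{\tau<\infty\}$ be determined by the output. Then

$$\mathbb E_\nu\sum_{t\le\tau}\mathrm{KL}\big(P_\nu^{\pi^t}\,\big\|\,P_{\nu'}^{\pi^t}\big)\ge\mathrm{kl}\big(\Pr\nolimits_\nu(E),\Pr\nolimits_{\nu'}(E)\big).$$

If $\Pr_\nu(E)\ge1-\delta$ and $\Pr_{\nu'}(E)\le\delta<1/2$, the right side is at least $\log(1/(2.4\delta))$.

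*Proof.* Apply the chain rule to the transcript stopped at $\tau\wedge n$, and data processing to the event $E\cap\{\tau\le n\}$. Let $n\to\infty$, using lower semicontinuity of $\mathrm{kl}$. The last claim is the bound $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))$ of Kaufmann et al. (2016). ∎

**Lemma 11 (Certification by a fixed experiment).** Let $\nu$ be positive, and let $\bar\pi$ be a possibly randomized policy. Fix a distribution over policies, and let $P_{\nu'}$ be the trajectory law that it induces in $\nu'$. Suppose that $\mathrm{KL}(P_\nu\|P_{\nu'})\ge D>0$ for all kernels $\nu'$ under which $\bar\pi$ is unqualified. Then $T^\circ(\nu)\le1/D$. If $\bar\pi$ is deterministic, then $T^*(\nu)\le1/D$.

*Proof.* Write $P=P_\nu$. Take $u\in(0,1)$ small enough that $D_u=(1-u)D-2u>0$. Run the experiment for $n=\lceil\log(2/\delta)/D_u\rceil$ episodes, and let $\hat P$ be the empirical law. Return $\bar\pi$ if $|\hat P(w)-P(w)|\le uP(w)$ for every trajectory $w$. Otherwise run RAV-GPI with confidence parameter $\delta/2$.

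Suppose $\bar\pi$ is unqualified in $\nu'$, and write $P'=P_{\nu'}$. If $P'$ vanishes somewhere on the support of $P$, acceptance is impossible. Otherwise, $\sum_wP(w)|\log(P(w)/P'(w))|\le\mathrm{KL}(P\|P')+2$. Every accepted sample therefore satisfies

$$\sum_w\hat P(w)\log\frac{P(w)}{P'(w)}\ge(1-u)\,\mathrm{KL}(P\|P')-2u\ge D_u.$$

Its likelihood ratio is at least $e^{nD_u}$, so acceptance has probability at most $\delta/2$ under $\nu'$. Hence the algorithm is $\delta$-PAC.

Under $\nu$, the test accepts with probability tending to one as $\delta\to0$. By Theorem 2, the fallback contributes $o(\log(1/\delta))$ expected episodes. The coefficient is thus $1/D_u$. Let $u\to0$. ∎

**Lemma 12 (Scores).** For $\theta\in(0,1]$ and $R\ge0$, we have $y_\theta(R)\in[-2,1]$ and

$$e^{y_\theta(R)}\le1+(1-e^{-\theta})(R/\mu_0-1).$$

*Proof.* The range follows from $0<\psi\le1$ and $1-e^\theta>-2$. Put $\vartheta=1-e^{-\theta}$, and for $u\ge-1$ let

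$$f(u)=\log(1+\vartheta u)-\frac\vartheta\theta\,(1-e^{-\theta u}).$$

The derivative $f'(u)$ has the sign of $e^{\theta u}-1-\vartheta u$. This convex function vanishes at $u=-1$ and at $u=0$. So $f$ decreases on $[-1,0]$ and increases afterwards, and $f\ge f(0)=0$. Take $u=R/\mu_0-1$. ∎
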